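# The Energy Cost of Sliced Wasserstein Steering between Gaussian Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ideal sliced controller steers a probability law by averaging one-dimensional optimal velocities over all directions. We determine how much control energy this wastes for the single integrator with nondegenerate Gaussian endpoints. The overhead is the energy under the best time-varying scalar gain, divided by the energy of optimal transport. If both covariances have condition number at most $\kappa$, the overhead is at most $100(1+\log\kappa)^2$ in every dimension, and this order is optimal. For isotropic targets, the worst case over all dimensions is $(1/32+o(1))\log^2\kappa$, and it is attained asymptotically by whitening the leading modes of a Brownian bridge. Without a bound on the initial condition number, the overhead can exceed $n^3/4$ in every dimension $n\ge6$, with a target covariance arbitrarily close to the identity. The upper bounds rest on two Lyapunov functions for the covariance: the von Neumann relative entropy and Hilbert's projective metric.

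## I. Introduction

Moving an ensemble of single integrators from a law $\rho_0$ to a law $\rho_f$ in time $T$ takes at least $W_2(\rho_0,\rho_f)^2/T$ units of quadratic energy [3], [4]. The controller that attains this value needs an optimal transport map in the full state space. Ito and Dong [1] proposed a feedback that needs only one-dimensional maps. It is a finite-horizon version of the sliced Wasserstein flow [5], [6], and between Gaussian laws it is affine. In their experiments it follows curved paths, where optimal transport follows straight ones. This paper asks what the curvature costs.

Theorem 2 of [1] equates the energy with half the squared sliced distance $SW_2^2$. That identity needs a time weight, and the unweighted energy for the gain used there can be infinite (Remark 1). The extended paper [2] allows general gains. It proves the lower bound $nSW_2^2$ on the unit horizon and, for a law-dependent gain, an upper bound $(n/\chi_*)SW_2^2$. The factor $1/\chi_*$ grows polynomially with the dimension and with the inverse of a lower bound on the covariance along the path. These are the best energy bounds for this controller that we know of. They leave open whether a good gain makes slicing as efficient as optimal transport, up to a universal constant.

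Herein, we show that no gain does, and we find the order of the loss. For Gaussian endpoints with condition numbers at most $\kappa$, the worst-case overhead over all dimensions is $\Theta(\log^2\kappa)$. For isotropic targets we also find the leading constant, $1/32$. When the initial covariance may be arbitrarily ill conditioned, the overhead can be cubic in the dimension. Along the way, we remove the assumption in the convergence theorems of [1], [2] that the covariance does not collapse.

Several earlier ideas enter the proofs. Cozzi and Santambrogio [6] used Boltzmann entropy to obtain a $1/t$ rate for isotropic Gaussian targets, and noted that their argument does not cover other covariances. For Gaussian initial laws, we show that the von Neumann relative entropy covers every target covariance. The key step is a matrix inequality of Fiedler [9]. Thurin, Boyer and Nadjahi [7] obtained rates for a discrete scheme with isotropic targets by controlling eigenvalues. Gupta, Balakrishnan and Ramdas [8] found the sharp logarithmic path length of quadratic gradient flows, and our treatment of time scales is in the same spirit. The cubic example reduces to Brockett's sorting flow [10]. Its passage through many saddles resembles the dynamics of matrix factorization [11].

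Section II defines the overhead, and Section III separates the size of the covariance from its shape. Section IV gives the Lyapunov functions (**Proposition 1**), the optimal gain (**Proposition 2**) and the upper bounds (**Theorem 1**). Section V gives the two examples (**Theorems 2** and **3**), and Section VI concludes. Proofs are in the appendices.

## II. Preliminaries

Let $n\ge2$, let $\sigma$ be the uniform probability measure on $\mathcal S^{n-1}$, and write $A[z]=z^\top Az$. The symbol $\mathbb E_z$ denotes expectation over $z\sim\mathcal N(0,I)$. The condition number of a positive definite matrix is the ratio of its extreme eigenvalues.

Throughout, $\rho_0=\mathcal N(m_0,\Sigma_0)$ and $\rho_f=\mathcal N(m_f,\Sigma_f)$ are distinct, with $\Sigma_0,\Sigma_f\succ0$. The state obeys $dx/dt=u$ and $x(0)\sim\rho_0$. The ideal sliced controller is

$$
u=-\lambda(t)\int_{\mathcal S^{n-1}}\big(\theta^\top x-\mathcal T_t^\theta(\theta^\top x)\big)\,\theta\,\sigma(d\theta).\tag{1}
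$$

Here $\mathcal T_t^\theta$ is the monotone map from the $\theta$-projection of the current law to that of $\rho_f$. The gain $\lambda:[0,T)\to[0,\infty)$ is continuous. A law-dependent gain is a function of time along the closed loop, so such gains are included.

As in [1], [2], the closed loop means the Gaussian solution $\mathcal N(m,\Sigma)$. Let $\tau=n^{-1}\int_0^t\lambda$, and let a prime denote $d/d\tau$. Inserting the affine maps $\mathcal T_t^\theta$ into (1) gives

$$
x'=G(x-m)+m_f-m,\qquad G=\mathbb E_z\Big[\sqrt{\Sigma_f[z]/\Sigma[z]}\;zz^\top\Big]-I .
$$

Hence

$$
m'=m_f-m,\qquad \Sigma'=G\Sigma+\Sigma G.\tag{2}
$$

Call a gain *admissible* if $(m,\Sigma)\to(m_f,\Sigma_f)$ as $t\nearrow T$. The *overhead* is

$$
\Gamma(\rho_0,\rho_f)=\inf_{\lambda\ \text{admissible}}\ \frac{T\int_0^T\mathbb E\|u(t)\|^2\,dt}{W_2(\rho_0,\rho_f)^2}.
$$

By the Benamou–Brenier formula, $\Gamma\ge1$.

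**Remark 1.** For the gain $\lambda=(T-t)^{-1}$ of [1], equation (2) gives $m-m_f=(1-t/T)^{1/n}(m_0-m_f)$. Since $\mathbb E\|u\|^2\ge\|dm/dt\|^2$, the energy is infinite whenever $n\ge2$ and $m_0\ne m_f$. The identity in [1, Theorem 2] therefore fails as printed. The dissipation formula of [1] yields it with the weight $T-t$ in the integrand.

## III. Size and Shape of the Covariance

Write $\Sigma=R^2P$ and $\Sigma_f=R_f^2Q$, where $\operatorname{tr}P=\operatorname{tr}Q=1$. We call $R$ the size and $P$ the shape. The eigenvalues of $P$ and $Q$ are $p_i$ and $q_j$. Define

$$
d=P[z],\qquad g=Q[z],\qquad r=\sqrt{g/d},\qquad M=\mathbb E_z[r\,zz^\top],
$$

$$
h=\operatorname{tr}(MP)=\mathbb E_z\sqrt{dg},\qquad f=1-h=\tfrac12\mathbb E_z(\sqrt d-\sqrt g)^2,\qquad \nu^2=\operatorname{tr}\big((M-hI)^2P\big).
$$

Then $G=(R_f/R)M-I$. Introduce a second clock by $ds=(R_f/R)\,d\tau$, and let a dot denote $d/ds$. Equation (2) splits into

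$$
R'=R_fh-R,\qquad \dot P=(M-hI)P+P(M-hI).\tag{3}
$$

The shape equation is autonomous, and $\dot h=\frac12\operatorname{tr}(M\dot P)=\nu^2$. Thus $h$ is nondecreasing. With $R_0=R(0)$, it follows that

$$
\min\{R_0,R_fh(0)\}\le R\le\max\{R_0,R_f\}.\tag{4}
$$

In particular, the two clocks are comparable. The mean-square speed $w^2=\mathbb E\|x'\|^2$ is

$$
w^2=\|m'\|^2+\operatorname{tr}(G^2\Sigma)=\|m'\|^2+(R')^2+R_f^2\nu^2.\tag{5}
$$

We define the length of the path and the length of its shape by

$$
L=\int_0^\infty w\,d\tau,\qquad \Phi=\int_0^\infty\nu\,ds .
$$

Finally, let $\varphi$ be the sum of the singular values of $P(0)^{1/2}Q^{1/2}$, and put $\delta=\sqrt{1-\varphi^2}$. The Gaussian formula for $W_2$ [12] reads

$$
W^2:=W_2(\rho_0,\rho_f)^2=\|m_0-m_f\|^2+R_0^2+R_f^2-2R_0R_f\varphi.\tag{6}
$$

There are factors $P(0)=XX^\top$ and $Q=YY^\top$ with $\operatorname{tr}(XY^\top)=\varphi$. Since $\sqrt{dg}\ge z^\top XY^\top z$, we have

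$$
h(0)\ge\varphi,\qquad f(0)\le\delta^2.\tag{7}
$$

## IV. Energy of Sliced Steering between Gaussians

From now on, $\kappa$ is an upper bound on the condition numbers of both $\Sigma_0$ and $\Sigma_f$.

### A. Lyapunov analysis

Let $\alpha$ and $\beta$ be the smallest and largest eigenvalues of $Q^{-1}P$. Then $\log(\beta/\alpha)$ is Hilbert's projective distance between $P$ and $Q$. The von Neumann relative entropy is

$$
D=\operatorname{tr}\big(Q(\log Q-\log P)\big)\ge0 .
$$

Both decrease, whether or not $P$ and $Q$ commute. The proof is in Appendix A.

**Proposition 1.** *The shape equation has a positive definite solution for all $s\ge0$, and the following hold.*

*(a) The ratio $\beta/\alpha$ is nonincreasing. In particular, $\kappa^{-2}Q\preceq P\preceq\kappa^2Q$.*

*(b) The relative entropy satisfies*

$$
\dot D\le-2\big(\mathbb E_z[rg]-h\big)\le-4f.\tag{8}
$$

*Consequently,*

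$$
\int_0^\infty s\nu^2\,ds\le\int_0^\infty f\,ds\le\frac{D(0)}4,\qquad f(s)\le\frac{D(0)}{4s},\tag{9}
$$

*and $(m,\Sigma)\to(m_f,\Sigma_f)$ as $\tau\to\infty$.*

### B. The optimal gain

The gain changes the speed along the path but not the path itself. The best choice is constant speed, as shown in Appendix B.

**Proposition 2.** *A gain is admissible if and only if $\int_0^T\lambda\,dt=\infty$. Moreover, $\Gamma=L^2/W^2$. If $L<\infty$, the infimum is attained by $\lambda=nL/(Tw)$. The length satisfies*

$$
L\ge\int_0^\infty R\,\nu\,ds,\qquad \frac LW\le4+\frac\Phi\delta,\tag{10}
$$

*where $\Phi/\delta$ is read as $0$ if $P(0)=Q$.*

### C. Dimension-free energy bounds

The first inequality in (9) lets each doubling of time spend part of a fixed entropy budget. The budget is of order $\delta^2\log\kappa$, and only $O(\log\kappa)$ doublings matter. This leads to the following bounds, proved in Appendix C.

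**Theorem 1.** *In every dimension,*

$$
\Gamma(\rho_0,\rho_f)\le100\,(1+\log\kappa)^2 .
$$

*If $\Sigma_f$ is a multiple of the identity, then*

$$
\Gamma(\rho_0,\rho_f)\le\Big(\frac1{32}+o(1)\Big)\log^2\kappa\qquad(\kappa\to\infty),
$$

*uniformly in the dimension and in the two laws.*

## V. Worst-Case Examples

### A. Whitening a Brownian bridge

Up to a constant factor, the Karhunen–Loève eigenvalues of the Brownian bridge are $i^{-2}$. Steering its first $n$ modes to white noise attains the second bound of Theorem 1. The proof is in Appendix D.

**Theorem 2.** *Let $\rho_0=\mathcal N\big(0,\operatorname{diag}(1,2^{-2},\dots,n^{-2})\big)$ and $\rho_f=\mathcal N(0,I)$. Then*

$$
\Gamma(\rho_0,\rho_f)=\Big(\frac18+o(1)\Big)\log^2n\qquad(n\to\infty).
$$

All matrices in this example are diagonal, so the terminal map of the sliced controller is exactly the optimal map $x\mapsto\Sigma_0^{-1/2}x$. The entire loss is incurred on the way. The controller first places the total variance on a few modes, and then passes it through every intermediate scale of modes.

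Taking $n=\lfloor\sqrt\kappa\rfloor$ in Theorem 2 gives the sharp worst case.

**Corollary 1.** *Over all dimensions and all Gaussian pairs with condition numbers at most $\kappa$, the supremum of $\Gamma$ is $\Theta(\log^2\kappa)$ as $\kappa\to\infty$. Over pairs with isotropic target, it is $(1/32+o(1))\log^2\kappa$.*

### B. A cubic overhead

A slight anisotropy of the target can force a much longer detour. If the initial law is concentrated near a suitable subspace, the controller sorts the coordinate axes one exchange at a time. It makes about $n^2/4$ exchanges, each of length bounded below, whereas $W_2$ is at most $\sqrt n$. The proof is in Appendix E.

**Theorem 3.** *For every $n\ge6$ and $\varepsilon>0$, there are centered nondegenerate Gaussian laws on $\mathbb R^n$ with*

$$
\|\Sigma_f-I\|_{\rm F}\le\varepsilon\qquad\text{and}\qquad\Gamma(\rho_0,\rho_f)>n^3/4 .
$$

By Theorem 1, the initial covariance in such an example must be very ill conditioned when $n$ is large.

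## VI. Concluding Remarks

Between nondegenerate Gaussians, the optimally tuned ideal sliced controller uses $O((1+\log\kappa)^2)$ times the minimum energy, regardless of the dimension. No scalar gain improves this order, even for the standard Gaussian target. A constant-factor guarantee therefore requires a different feedback or restricted endpoints.

Two questions remain open here. We have not found the leading constant for anisotropic targets. We also have no upper bound in terms of $n$ alone to match Theorem 3.

## Appendix A. Proof of Proposition 1

The shape equation is smooth on positive definite matrices. We first work on its maximal interval of existence.

*(a)* Suppose that $Pv=\mu Qv$ with $v\ne0$. Then

$$
\partial_vr=r\,(z^\top Qv)\Big(\frac1g-\frac\mu d\Big).
$$

Apply Gaussian integration by parts in the direction $v$ to the Lipschitz function $r\,z^\top Pv$. This gives

$$
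v^\top MPv=(\mathbb E_zr)\,P[v]+\mu\,\mathbb E_z\Big[r\,(z^\top Qv)^2\Big(\frac1g-\frac\mu d\Big)\Big].
$$

Since $\alpha g\le d\le\beta g$, the last term is nonpositive for $\mu=\beta$ and nonnegative for $\mu=\alpha$.

The functions $\alpha$ and $\beta$ are locally Lipschitz in $s$. Where either is differentiable, its derivative is $\dot P[v]/Q[v]$ for a corresponding eigenvector $v$. Hence, almost everywhere,

$$
\frac{d}{ds}\log\beta\le2(\mathbb E_zr-h)\le\frac d{ds}\log\alpha .
$$

Thus $\beta/\alpha$ is nonincreasing. It is initially at most $\kappa^2$, and equality of the traces forces $\alpha\le1\le\beta$. This proves (a) and global existence.

*(b)* Fix $s$ and use an orthonormal basis in which $P$ is diagonal. Put

$$
\omega_i=\tfrac12\log p_i,\qquad c(\omega)=\omega\coth\omega,\quad c(0)=1,\qquad c_{ij}=c(\omega_i-\omega_j).
$$

The divided-difference formula for the derivative of the matrix logarithm gives

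$$
\Big(\frac d{ds}\log P\Big)_{ij}=\frac{\log p_i-\log p_j}{p_i-p_j}\,(p_i+p_j)(M-hI)_{ij}=2c_{ij}(M-hI)_{ij}.
$$

Therefore

$$
\dot D=-2\big(\mathbb E_z[rg]-h\big)-2S,\qquad S=\sum_{i\ne j}(c_{ij}-1)Q_{ij}M_{ij}.
$$

We show that $S\ge0$, starting from

$$
r=\frac1{2\pi}\int_0^\infty\!\!\int_0^\infty(1-e^{-ag})\,e^{-bd}\,a^{-3/2}b^{-1/2}\,da\,db .
$$

Let $A=I+2aQ+2bP$. For $i\ne j$, we have $A_{ij}=2aQ_{ij}$ and

$$
\mathbb E_z[e^{-bd}z_iz_j]=0,\qquad \mathbb E_z[e^{-ag-bd}z_iz_j]=(\det A)^{-1/2}(A^{-1})_{ij}.
$$

Fubini's theorem applies because $\mathbb E_z[r|z_iz_j|]<\infty$. It gives

$$
S=-\frac1{4\pi}\iint(\det A)^{-1/2}\Big[\sum_{i,j}(c_{ij}-1)A_{ij}(A^{-1})_{ij}\Big]a^{-5/2}b^{-1/2}\,da\,db.\tag{11}
$$

It suffices to show that the bracket is nonpositive. The partial fraction expansion of $\coth$ gives

$$
c(\omega)-1=\sum_{k\ge1}\frac{2\omega^2}{\omega^2+k^2\pi^2}=\sum_{k\ge1}2k\pi\int_0^\infty(1-\cos\xi\omega)\,e^{-k\pi\xi}\,d\xi .
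$$

For fixed $\xi$, let $U$ be the diagonal unitary matrix with entries $\exp(\sqrt{-1}\,\xi\omega_j)$. Then

$$
\sum_{i,j}\big(1-\cos\xi(\omega_i-\omega_j)\big)A_{ij}(A^{-1})_{ij}=n-\operatorname{tr}(UAU^*A^{-1})\le0 .
$$

Indeed, $UAU^*A^{-1}$ has positive eigenvalues with product one. This step is a form of Fiedler's inequality [9]. The bracket in (11) is a positive mixture of such sums, so $S\ge0$.

By Cauchy–Schwarz, $\mathbb E_z[rg]\cdot h\ge(\mathbb E_zg)^2=1$. Thus $\mathbb E_z[rg]-h\ge1/h-h\ge2f$, which proves (8).

Integrating (8) and using $\dot f=-\nu^2$ gives (9). By (a), $P$ stays in a compact set of positive definite matrices, and $f$ vanishes there only at $Q$. Hence $P\to Q$ and $h\to1$. Equations (2)–(4) now give $m\to m_f$ and $R\to R_f$. ∎

## Appendix B. Proof of Proposition 2

The target is an equilibrium of the smooth system (2), so it is not reached at a finite value of $\tau$. Together with Proposition 1, this characterizes admissibility. It also shows that $w>0$, since $w=0$ would make the current state a different equilibrium.

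For an admissible gain, Cauchy–Schwarz gives

$$
T\int_0^T\mathbb E\|u\|^2dt=T\int_0^T\Big(w\,\frac{d\tau}{dt}\Big)^2dt\ge L^2 .
$$

If $L<\infty$, equality holds when $\int_0^{\tau(t)}w\,d\tau=Lt/T$. This is the stated gain.

The first inequality in (10) follows from (5) and $R_f\,d\tau=R\,ds$. For the second, note that (6) implies

$$
W\ge\max\big\{\|m_0-m_f\|,\ |R_0-R_f|,\ R_0\delta,\ R_f\delta\big\}.
$$

Differentiating the size equation gives $R''=R_fh'-R'$, where $h'\ge0$. Variation of constants and (7) yield

$$
\int_0^\infty|R'|\,d\tau\le|R_fh(0)-R_0|+R_ff(0)\le|R_f-R_0|+2R_f\delta^2\le3W .
$$

The mean travels the distance $\|m_0-m_f\|\le W$. By (4) and (5),

$$
L\le4W+\max\{R_0,R_f\}\,\Phi\le4W+W\Phi/\delta .\qquad∎
$$

## Appendix C. Proof of Theorem 1

Put $\ell=\log\kappa$. By (10), we may assume that $\delta>0$. We use Lemmas 1 and 2 of Appendix F.

*Step 1: three ranges of time.* Suppose that, for some $0<s_0\le s_1$, the whole trajectory satisfies

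$$
\nu^2\le f/s_0,\qquad D\le s_1f.\tag{12}
$$

We claim that

$$
\Phi\le1.1\sqrt{D(0)}+\Big(\log\frac{s_1}{s_0}\int_0^\infty f\,ds\Big)^{1/2}.\tag{13}
$$

On $[0,s_0]$, Cauchy–Schwarz, (12) and (9) bound the length by $(\int f\,ds)^{1/2}\le\frac12\sqrt{D(0)}$.

On $[s_0,s_1]$, write $\nu=s^{-1/2}\cdot s^{1/2}\nu$. Cauchy–Schwarz and (9) give the last term of (13).

For the remaining time, (8) and (12) give $D(s)\le D(0)e^{-4s/s_1}$. Since $f$ is nonincreasing, (8) also gives $4s_1f(js_1)\le D((j-1)s_1)$ for $j\ge1$. Hence

$$
\int_{js_1}^{(j+1)s_1}\nu\,ds\le\sqrt{s_1f(js_1)}\le\tfrac12e^{-2(j-1)}\sqrt{D(0)} .
$$

The sum over $j\ge1$ is less than $0.6\sqrt{D(0)}$, which proves (13).

*Step 2: general targets.* The eigenvalues of $Q$ and $P(0)$ lie in $[1/(n\kappa),\kappa/n]$. Proposition 1(a) gives $p_{\max}\le\kappa^3/n$ and $q_{\max}/p_{\min}\le\kappa^3$ at all times. By Lemma 1(c),(d), condition (12) holds with

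$$
s_0=\frac n{2100\kappa^3},\qquad s_1=60n\kappa(2+3\ell).
$$

These values satisfy $\log(s_1/s_0)\le12.5(1+\ell)$.

At time zero, $q_{\max}/p_{\min}\le\kappa^2$, so Lemma 1(d) gives $D(0)\le4(1+\ell)\delta^2$. By (13) and (9),

$$
\Phi/\delta\le2.2\sqrt{1+\ell}+\sqrt{12.5}\,(1+\ell)\le6(1+\ell).
$$

Now (10) gives $L/W\le10(1+\ell)$.

*Step 3: isotropic targets.* Let $Q=I/n$ and $\ell\ge2$. All implied constants below are absolute. After a rotation, $P$ is diagonal. Put

$$
\ell_-=-\log\big(np_{\min}(0)\big),\qquad \ell_+=\log\big(np_{\max}(0)\big).
$$

Both are nonnegative, and $\ell_-+\ell_+\le\ell$. By Lemmas 1 and 2, we have $D(0)\le(4+\ell_-)\delta^2$, and (12) holds with

$$
s_0=\frac1{2100\,p_{\max}(0)},\qquad s_1=60n(2+\ell_-).
$$

Thus $\log(s_1/s_0)=\ell_++O(\log\ell)$.

We next sharpen (8). With $y=\sqrt{d/g}$, we have the identity

$$
y^{-1}-y=(1-y^2)+2(1-y)^2+(1-y)^3/y .
$$

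Multiply by $g$ and take expectations. The first term contributes zero and the second contributes $4f$. The third is at least $-\mathbb E_z[g|y^2-1|^3]$.

Let $H=P-Q$. Polar coordinates, the bound $\mathbb E_z\|z\|^6\ge n^3$ and Lemma 1(a) give

$$
\mathbb E_z\big[g|y^2-1|^3\big]=n^3\int|H[\theta]|^3\,\sigma(d\theta)\le\mathbb E_z|H[z]|^3=O(f^{3/2}).
$$

Hence $\dot D\le-8f+O(f^{3/2})$.

Set $s_*=\ell^3$. By (9), $f=O(\ell^{-2})$ for $s\ge s_*$. For large $\ell$, it follows that

$$
\int_{s_*}^\infty f\,ds\le\big(1+O(\ell^{-1})\big)\frac{D(0)}8 .
$$

The length before $s_*$ is controlled by (7) and (9):

$$
\int_0^{s_*}\nu\,ds\le\Big(\log(1+s_*)\int_0^\infty(1+s)\nu^2ds\Big)^{1/2}=O\big(\delta\sqrt{\ell\log\ell}\big).
$$

Applying (13) to the flow restarted at $s_*$, we obtain

$$
\frac\Phi\delta\le O\big(\sqrt{\ell\log\ell}\big)+\Big(\frac{1+O(\ell^{-1})}8\,(4+\ell_-)\big(\ell_++O(\log\ell)\big)\Big)^{1/2}.
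$$

By the arithmetic–geometric mean inequality, this is at most $\ell/\sqrt{32}+O(\sqrt{\ell\log\ell})$. Inequality (10) completes the proof. ∎

## Appendix D. Proof of Theorem 2

The upper bound is Theorem 1 with $\kappa=n^2$. For the lower bound, take $n$ large. The letters $c,C$ denote positive absolute constants. By Lemma 2, $P$ is diagonal and $p_1\ge\dots\ge p_n$ at all times.

*Step 1: the coefficients $\gamma_{ij}$.* We first note that $\mathbb E_zd^{-4}\le C$ along the flow. If $p_1\le1/16$, this is Lemma 1(b). Otherwise, Lemma 2 gives $p_i\ge p_1/i^2$, so $d\ge16^{-3}\sum_{i\le16}z_i^2$. In both cases, Hölder's inequality yields

$$
\gamma_{ij}=\mathbb E_z\big[g^{1/2}d^{-3/2}z_i^2z_j^2\big]\le C .
$$

Put $s_*=\log^2n$. Since $D(0)\le2\log n$, (9) gives $f\le1/(2\log n)$ for $s\ge s_*$. Lemma 1(a) then gives $p_1=o(1)$.

The variables $d$ and $g$ have mean one, and variances at most $2p_1$ and $2/n$. With the bound on $\mathbb E_zd^{-4}$, this shows that $g^{1/2}d^{-3/2}\to1$ in $L^2$. Therefore

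$$
\gamma_{ij}=1+o(1)\quad\text{uniformly in }i\ne j\text{ and }s\ge s_*.\tag{14}
$$

*Step 2: the variance profile.* Let $y_i=p_n/p_i$, and set $\gamma_{nn}=1$. Lemma 2 gives

$$
\dot y_i=2\gamma_{in}p_n(1-y_i),\qquad y_i(0)=i^2/n^2 .
$$

Define

$$
\zeta_i(s)=2\int_0^s\gamma_{in}p_n\,ds,\qquad k(s)^2=2n^2\int_0^sp_n\,ds .
$$

The function $k$ increases from $0$ to $\infty$, and

$$
n^2y_i=i^2+(n^2-i^2)(1-e^{-\zeta_i})\le i^2+Ck^2.\tag{15}
$$

While $k\le n$, it follows that $1/p_n=\sum_i1/y_i\ge cn^2/(1+k)$. Thus $\frac d{ds}k^2\le C(1+k)$, and so $k(2s_*)=O(\log^2n)$.

From now on, consider only the times at which

$$
\log^3n\le k\le n/\log n.\tag{16}
$$

All estimates are uniform over these times and over $i$. These times exceed $2s_*$, and the interval $[0,s_*]$ contributes $O(\log^4n)=o(k^2)$ to both $n^2\zeta_i$ and $k^2$.

By (14), $\zeta_i=(1+o(1))k^2/n^2=o(1)$. The equality in (15) then gives $n^2y_i=(1+o(1))(i^2+k^2)$.

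Put $b_i=(1+i^2/k^2)^{-1}$. For $j=1,2,3$, the Riemann sums $k^{-1}\sum_ib_i^j$ tend to $\pi/2$, $\pi/4$ and $3\pi/16$, respectively. Since $\sum_ip_i=1$, we obtain

$$
p_i=(1+o(1))\frac{2b_i}{\pi k},\qquad \dot k=\frac{n^2p_n}k=\frac2\pi+o(1).
$$

*Step 3: the length.* The quantity $\nu^2$ is the variance of the numbers $M_{ii}$ under the weights $p_i$. By Lemma 2 and (14),

$$
M_{nn}-M_{ii}=\gamma_{in}(p_i-p_n)=\frac2{\pi k}\big(b_i+o(1)\big).
$$

Moreover, $\sum_ip_ib_i\to1/2$ and $\sum_ip_ib_i^2\to3/8$. The variance of the $b_i$ therefore tends to $1/8$, and

$$
\nu\,ds=(1+o(1))\frac{dk}{\sqrt8\,k}.
$$

The range (16) contributes $(1+o(1))\log n/\sqrt8$ to $\Phi$.

It remains to control the size. By (3),

$$
\frac d{ds}\frac{R_f}R=1-h\,\frac{R_f}R,\qquad \frac{R_f}{R_0}\le\sqrt n .
$$

For $s\ge2s_*$, this gives

$$
\frac{R_f}R\le\frac1{h(s_*)}+(\sqrt n+s_*)\,e^{-h(s_*)s_*}=1+o(1).
$$

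Since $R_f=\sqrt n$, (10) yields $L\ge(1-o(1))\sqrt{n/8}\,\log n$. Finally, $W^2=\sum_i(1-1/i)^2\le n$. ∎

## Appendix E. Proof of Theorem 3

Fix $n\ge6$ and let $k=\lfloor n/2\rfloor+1$. Then $4\le k<n$ and $2k^2(n-k)>n^3/4$. Put

$$
N=\operatorname{diag}\Big(i-\frac{n+1}2\Big)_{i=1}^n,\qquad Q=\frac{I+\epsilon N}n .
$$

We first construct a long trajectory of rank $k$, and then perturb it.

*Step 1: singular shapes.* Write $P=XX^\top$, where $X\in\mathbb R^{n\times n}$ and $\|X\|_{\rm F}=1$. The shape equation lifts to

$$
\dot X=(M-hI)X,\qquad \nu=\|\dot X\|_{\rm F}.\tag{17}
$$

This vector field is locally Lipschitz wherever $\operatorname{rank}X\ge4$. Indeed, $\int P[\theta]^{-3/2}\sigma(d\theta)$ is locally bounded there, because a $\chi_4^2$ variable has a finite moment of order $-3/2$. Solutions keep their rank and still satisfy $\dot h=\nu^2$.

Let $h_0$ be the function $h$ for $\epsilon=0$. On shapes of rank at most $k$, it is a symmetric, strictly concave function of $k$ eigenvalues. Its maximizers on this compact set are therefore exactly the matrices $\Pi/k$, where $\Pi$ is an orthogonal projection of rank $k$.

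Start (17) at such a shape, with range $V$. The function $h$ is nondecreasing, and $h=h_0+O(\epsilon)$ uniformly. Hence, for small $\epsilon$, the solution exists for all time and satisfies

$$
\sup_{s\ge0}\|P(s)-\Pi(s)/k\|_{\rm F}\to0\qquad(\epsilon\to0).\tag{18}
$$

Here $\Pi(s)$ is the orthogonal projection onto the range of $P(s)$.

*Step 2: the slow motion.* By (17),

$$
\dot\Pi=(I-\Pi)M\Pi+\Pi M(I-\Pi).
$$

Expanding $\sqrt g$ gives $M=M_0+\epsilon M_1+O(\epsilon^2)$, where

$$
M_0=\frac1{\sqrt n}\,\mathbb E_z\Big[\frac{\|z\|}{\sqrt d}zz^\top\Big],\qquad M_1=\frac1{2\sqrt n}\,\mathbb E_z\Big[\frac{N[z]}{\|z\|\sqrt d}zz^\top\Big].
$$

The reflection $I-2\Pi$ preserves $\|z\|$ and $d$. Thus $(I-\Pi)M_0\Pi=0$ exactly.

The matrix $M_1$ depends continuously on $P$. At $P=\Pi/k$, use an orthonormal basis whose first $k$ vectors span the range. Sign and permutation symmetry give

$$
(I-\Pi)M_1\Pi=c\,(I-\Pi)N\Pi,\qquad c=\frac1{\sqrt n}\,\mathbb E_z\frac{z_1^2z_n^2}{\|z\|\sqrt d}>0 .
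$$

The constant $c$ depends only on $n$ and $k$. In the time $\xi=c\epsilon s$, (18) therefore yields

$$
\frac{d\Pi}{d\xi}=(I-\Pi)N\Pi+\Pi N(I-\Pi)+o(1).
$$

The limiting equation is Brockett's flow [10], and its solution is the projection onto $e^{\xi N}V$. By Grönwall's inequality, $\Pi$ converges to this solution on bounded intervals of $\xi$ as $\epsilon\to0$.

*Step 3: a long orbit.* Put $a_j=j+j/(2k+2)$ for $1\le j\le k$. For a large number $B$, let $V$ be spanned by

$$
v_j=\big(e^{-B(i-a_j)^2/2}\big)_{i=1}^n,\qquad 1\le j\le k .
$$

For $0\le t\le n-k$, the vector $e^{BtN}v_j$ is proportional to $(e^{-B(i-a_j-t)^2/2})_{i=1}^n$. As $B\to\infty$, its direction tends to the coordinate axis indexed by the integer nearest to $a_j+t$, except at ties.

These $k$ integers lie in $\{1,\dots,n\}$, and they are distinct because $a_{j+1}-a_j>1$. In particular, $\dim V=k$ for large $B$. Each integer jumps $n-k$ times as $t$ runs from $0$ to $n-k$. No two jump together, since the $a_j$ have different fractional parts.

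We can thus choose $k(n-k)+1$ times $t$ at which $e^{BtN}V$ tends to a coordinate subspace. Consecutive subspaces differ by the exchange of one axis.

The $i$th row of $X$ has norm $\sqrt{P_{ii}}$. In an exchange, one row norm goes from near $k^{-1/2}$ to near zero, and another does the reverse. Hence $X$ moves by at least $\sqrt{2/k}-o(1)$ in Frobenius norm.

*Step 4: nondegenerate endpoints.* Choose $B$ large and then $\epsilon$ small. Next, replace $X(0)$ by a sufficiently close invertible matrix of norm one. Solutions of (17) depend continuously on their initial values over bounded time intervals. We obtain $P(0)\succ0$ such that, up to arbitrarily small errors,

$$
\Phi^2\ge2k(n-k)^2,\qquad \varphi^2=k/n .
$$

Take zero means, $\Sigma_f=nQ$ and $\Sigma_0=n\varphi^2P(0)$, so that $R_0=\varphi R_f$. Equations (4) and (7) give $R\ge\varphi R_f$, and (6) gives $W^2=R_f^2(1-\varphi^2)$. By (10),

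$$
\Gamma\ge\frac{\varphi^2}{1-\varphi^2}\,\Phi^2 .
$$

Up to an arbitrarily small error, the right side is at least $2k^2(n-k)$, which exceeds $n^3/4$. Finally, $\|\Sigma_f-I\|_{\rm F}=\epsilon\|N\|_{\rm F}$ is as small as we wish. ∎

## Appendix F. Auxiliary Lemmas

**Lemma 1.** *Let $P,Q\succ0$ have trace one. Put $H=P-Q$ and $\ell_-=\log(q_{\max}/p_{\min})$, and define $\varphi,\delta$ from this pair.*

*(a) $\mathbb E_zH[z]^4\le60\|H\|_{\rm F}^4$ and $\|H\|_{\rm F}^2\le60f$.*

*(b) If $p_{\max}\le1/16$, then $\mathbb E_zd^{-4}\le5$.*

*(c) $\nu^2\le2100\,p_{\max}f$.*

*(d) $0\le D\le(2+\ell_-)\min\{2\delta^2,\ 60f/q_{\min}\}$. If $Q=I/n$, then also $D\le(4+\ell_-)\delta^2$.*

*Proof.* (a) Since $\operatorname{tr}H=0$, the second and fourth moments of $H[z]$ are $2\|H\|_{\rm F}^2$ and $12\|H\|_{\rm F}^4+48\operatorname{tr}H^4$. This gives the first bound.

Factoring $H[z]=(\sqrt d-\sqrt g)(\sqrt d+\sqrt g)$ gives $(\mathbb E_z|H[z]|)^2\le8f$. The second bound now follows from Hölder's inequality,

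$$
(\mathbb E_zH[z]^2)^3\le(\mathbb E_z|H[z]|)^2\,\mathbb E_zH[z]^4 .
$$

(b) For $b>0$, concavity gives $\log(1+2bp_i)\ge16p_i\log(1+b/8)$. Hence

$$
\mathbb E_zd^{-4}=\frac16\int_0^\infty b^3\prod_i(1+2bp_i)^{-1/2}db\le\frac16\int_0^\infty\frac{b^3\,db}{(1+b/8)^8}=\frac{4096}{840}<5 .
$$

(c) The number $h$ minimizes $\operatorname{tr}((M-cI)^2P)$ over $c\in\mathbb R$. Take $c=1$ and apply Bessel's inequality to the orthonormal variables $z_i$. This gives

$$
\nu^2\le\big\|\mathbb E_z[(r-1)\,z\,(P^{1/2}z)^\top]\big\|_{\rm F}^2\le\mathbb E_z[(r-1)^2d]=2f,
$$

which suffices if $p_{\max}>1/16$.

Otherwise, take $c=\mathbb E_zr$. For symmetric $A$,

$$
\operatorname{tr}\big(A(M-cI)\big)=\mathbb E_z\big[(r-1)(A[z]-\operatorname{tr}A)\big].
$$

The variance of $A[z]$ is $2\|A\|_{\rm F}^2$, so $\|M-cI\|_{\rm F}^2\le2\mathbb E_z(r-1)^2$. Since $|r-1|\le|H[z]|/d$, parts (a) and (b) yield

$$
\nu^2\le p_{\max}\|M-cI\|_{\rm F}^2\le2\sqrt{300}\,p_{\max}\|H\|_{\rm F}^2\le2100\,p_{\max}f .
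$$

(d) Let $\pi_{ij}$ be the squared inner product of the $i$th eigenvector of $P$ and the $j$th eigenvector of $Q$, taken from orthonormal eigenbases. As in [13],

$$
D=\sum_{i,j}\pi_{ij}\Big(q_j\log\frac{q_j}{p_i}-q_j+p_i\Big).
$$

Likewise,

$$
\eta^2:=\|P^{1/2}-Q^{1/2}\|_{\rm F}^2=\sum_{i,j}\pi_{ij}(\sqrt{p_i}-\sqrt{q_j})^2,\qquad \|H\|_{\rm F}^2=\sum_{i,j}\pi_{ij}(p_i-q_j)^2 .
$$

We use the scalar bound (cf. [14])

$$
0\le q\log\frac qp-q+p\le\Big(2+\log_+\frac qp\Big)(\sqrt p-\sqrt q)^2.\tag{19}
$$

The left inequality is standard. For the right one, put $y=\sqrt{p/q}$.

- For $y\ge1$, the difference of the two sides, divided by $q$, vanishes at $y=1$ and has derivative $2y-4+2/y\ge0$.
- For $y<1$, the claim is $-\log y\le\frac{(1-y)(3-y)}{2y(2-y)}$. This follows from $-\log y\le\frac{1-y^2}{2y}$ and $(1+y)(2-y)\le3-y$.

Thus $0\le D\le(2+\ell_-)\eta^2$. The formulas above and (a) give $\eta^2\le\|H\|_{\rm F}^2/q_{\min}\le60f/q_{\min}$.

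Next, apply Hölder's inequality for Schatten norms, with exponents $4,2,4$, to $P^{1/4}\cdot P^{1/4}Q^{1/4}\cdot Q^{1/4}$. It gives $\varphi^2\le\operatorname{tr}(P^{1/2}Q^{1/2})$, which is $\eta^2\le2\delta^2$.

Finally, if $Q=I/n$, then $\varphi=n^{-1}\sum_i\sqrt{np_i}\le1$, and so

$$
\delta^2=\frac1n\sum_i(1-\varphi\sqrt{np_i})^2\ge\frac1n\sum_{i:\,np_i<1}(1-\sqrt{np_i})^2 .
$$

Only these indices contribute to the logarithm in (19). Hence $D\le2\eta^2+\ell_-\delta^2\le(4+\ell_-)\delta^2$. ∎

**Lemma 2.** *Let $Q=I/n$ and let $P(0)\succ0$ be diagonal. Then $P$ and $M$ remain diagonal, and for $i\ne j$,*

$$
\frac12\frac d{ds}\log\frac{p_i}{p_j}=M_{ii}-M_{jj}=-\gamma_{ij}(p_i-p_j),\qquad \gamma_{ij}=\mathbb E_z\Big[\frac rd\,z_i^2z_j^2\Big]>0 .
$$

*In particular, the order of the $p_i$ is preserved, each ratio $p_i/p_j$ moves toward one, $p_{\max}$ is nonincreasing, and $p_{\min}$ is nondecreasing.*

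*Proof.* By sign symmetry, $M$ is diagonal whenever $P$ is. Thus $\dot p_i=2p_i(M_{ii}-h)$.

The rotation field $\mathcal L=z_i\partial_j-z_j\partial_i$ preserves the Gaussian measure. It satisfies

$$
\mathcal L(z_iz_j)=z_i^2-z_j^2,\qquad \mathcal Lr=(p_i-p_j)\frac rd\,z_iz_j .
$$

The formula for $M_{ii}-M_{jj}$ follows from $\mathbb E_z\mathcal L(rz_iz_j)=0$, and it gives the statements on order and ratios.

Finally, $h=\sum_ip_iM_{ii}$ is an average of the $M_{ii}$. The smallest $M_{ii}$ belongs to $p_{\max}$ and the largest to $p_{\min}$. Hence $p_{\max}$ is nonincreasing and $p_{\min}$ is nondecreasing. ∎
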